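\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\C}{\mathcal{C}}
\allowdisplaybreaks

\begin{document}
\title{Exact conic conditions for ellipsoidal tubes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An exact second order cone (SOC) form is derived for the membership conditions of predictive control with ellipsoidal tubes of fixed shape and polytopic uncertainty. If the feedback gain is fixed, two cones per vertex of the uncertainty are sufficient in any state dimension, and one cone is in general not. A cheaper variant gives tubes within a factor of three of the smallest tubes with the same shape and centres, at every horizon, provided the additive uncertainty sets contain the origin. We then consider optimizing the gains of $m\geq1$ inputs online. For the condition at a single vertex, with a free offset and $m=\rank B<\rank[A\ B]$, we show that an exact description needs linear matrix inequalities of order $m+2$, and that this order suffices. In particular, there is no exact SOC description. Relative accuracy $\epsilon$ is achievable with $O(\epsilon^{-(m+4)/2})$ cones, and it requires at least $\epsilon^{-\max\{1/8,(m-4)/2\}+o(1)}$ cones, whatever their dimensions.
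\end{abstract}

\section{Introduction}
Tube-based Model Predictive Control (MPC) encloses all possible future states in a sequence of sets. Ellipsoids of a fixed shape suit large models because each cross section is determined by a centre and one scalar~\cite{Can11}. The requirement that each cross section be mapped into the next can be imposed through a Linear Matrix Inequality (LMI)~\cite{Par22}, at the price of solving a semidefinite program online.

Buerger and Cannon~\cite{Bue25,Bue26} obtain a Second Order Cone Program (SOCP) for adaptive nonlinear MPC by replacing this requirement with a sufficient condition. They report that solution time is governed by the number of cone constraints, and they suggest computing feedback gains online as a direction for further work. This raises the question of how many cones the exact condition needs, and whether it can still be written with cones when the gain becomes a decision variable.

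For a fixed gain, the closest results come from robust optimization. Goldfarb and Iyengar~\cite{Gol03} and Ben-Tal and den Hertog~\cite{Ben14} give exact SOC forms of a worst-case norm over an ellipsoid. They use diagonalization, and the number of cones grows linearly with the dimension. For fixed data, the underlying maximization is convexified by an eigenvalue shift in~\cite{HoN17}. On the negative side, Fawzi~\cite{Faw19} shows that the $3\times3$ semidefinite cone has no SOC description, and Averkov~\cite{Ave19} extends the argument to LMIs of any order. The approximation bounds of~\cite{Faw21,Son23} concern semidefinite cones of growing order, whereas here the model is fixed and the accuracy varies.

This paper answers both questions. For a fixed gain we reduce the number of cones per vertex to two, which is optimal (Theorem~\ref{thm:two}). This also gives a condition that, on the examples of~\cite{Bue25}, has fewer cones than the one used there, and whose conservatism is bounded uniformly in the horizon if the additive uncertainty sets contain the origin (Theorem~\ref{thm:split}). For online gains we study the condition at one vertex, with a free offset and under a rank assumption. We determine the smallest possible LMI order (Theorem~\ref{thm:order}), and we determine the exponent of the number of cones in an approximation to within an additive constant (Theorem~\ref{thm:count}). In view of Theorem~\ref{thm:two}, the lower bound has to allow cones of arbitrarily large dimension.

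\textit{Notation:} $\mathbb{N}_q=\{1,\ldots,q\}$, $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbf{e}_i$ is the $i$th unit vector. A Lorentz cone is a set $\{(x_0,x'):\|x'\|\leq x_0\}$. Logarithms are natural, and $H$ denotes differential entropy.

\section{Problem statement}
We use the prediction model of~\cite{Bue25}. The deviation of the state from a nominal trajectory is $z_k+e_k\in\R^n$, where $z_{k+1}=\Phi_kz_k+B_kv_k$ and $v_k$ is the control perturbation. The uncertain component satisfies
\begin{equation}\label{eq:model}
e_{k+1}\in\mathrm{co}\{M_k^{(j)}e_k+c_k^{(j)},\ j\in\mathbb{N}_{\nu_1}\}+\mathcal{D}_k ,
\end{equation}
with $M_k^{(j)}=\Phi_k+C_k^{(j)}$ and $c_k^{(j)}=C_k^{(j)}z_k+D_k^{(j)}v_k$. The matrices $C_k^{(j)},D_k^{(j)}$ are the vertices of a bound on the Jacobian error. The polytope $\mathcal{D}_k=\mathcal{W}^0_k+\mathcal{W}$ is the sum of a parameter error set with $\nu_\theta$ vertices and a disturbance set with $\nu_w$ vertices.

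The tube cross sections are $\{e:e^\top Ve\leq\beta_k^2\}$ for a given $V\succ0$, and we choose coordinates in which $V=I$. For $\beta\geq0$ let
\[
\psi_M(\beta,c)=\max_{\|e\|\leq\beta}\|Me+c\| ,
\]
and write $\psi_k^{(j)}$ when $M=M_k^{(j)}$. By convexity, each cross section is mapped into the next if and only if
\begin{equation}\label{eq:member}
\beta_{k+1}\geq\psi_k^{(j)}(\beta_k,c_k^{(j)}+d)\quad\text{for all $j\in\mathbb{N}_{\nu_1}$ and all vertices $d$ of $\mathcal{D}_k$.}
\end{equation}
Lemma~1 of~\cite{Bue25} imposes instead
\begin{equation}\label{eq:old}
\beta_{k+1}\geq(\lambda_k\beta_k^2+\sigma^2)^{1/2}+\|c_k^{(j)}+\delta^0\|
\end{equation}
for all $j$ and all vertices $\delta^0$ of $\mathcal{W}^0_k$, where $\sigma$ and $\lambda_k\geq\max_j\|M_k^{(j)}\|^2$ are precomputed.

\begin{definition}
A \emph{description} of a set is a finite system of constraints, possibly involving auxiliary variables, whose solution set projects onto the given set. A \emph{cone} is a constraint that an affine function of the variables lies in a Lorentz cone of any dimension. Linear equations are always allowed and are not counted. A linear inequality counts as a cone unless stated otherwise.
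\end{definition}

\section{Exact tube membership conditions}
Consider any matrix $M$, not necessarily square, and define
\[
s=\|M\|,\qquad \bar M=M/s,\qquad \Delta=(I-\bar M\bar M^\top)^{1/2},
\]
with $\bar M=0$ if $M=0$. The matrix $[\bar M\ \Delta]$ has orthonormal rows; it is a block row of the Halmos dilation of $\bar M$.

\begin{theorem}\label{thm:two}
(i) For $\beta\geq0$, the inequality $\beta^+\geq\psi_M(\beta,c)$ holds if and only if there exist vectors $a,b$ and a scalar $\tau$ such that
\begin{equation}\label{eq:two}
c=\bar Ma+\Delta b,\qquad \|a\|\leq\tau-s\beta,\qquad \|(\tau,b)\|\leq\beta^+ .
\end{equation}
(ii) If $M$ is square, nonsingular and not a multiple of an orthogonal matrix, then the set of such $(\beta,\beta^+,c)$ has no description with one cone and finitely many linear inequalities.
\end{theorem}

\begin{proof}
(i) The case $M=0$ is immediate, so let $s>0$. We must show that
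\begin{equation}\label{eq:min}
\psi_M(\beta,c)^2=\min\bigl\{(s\beta+\|a\|)^2+\|b\|^2:\ c=\bar Ma+\Delta b\bigr\}.
\end{equation}
For feasible $(a,b)$ we have $Me+c=\bar M(se+a)+\Delta b$. Hence $\|Me+c\|^2\leq\|se+a\|^2+\|b\|^2$, and the left side of~\eqref{eq:min} is at most the right side.

The minimization is convex, feasible and coercive. It therefore has a solution $(a,b)$ and a multiplier $y$ satisfying
\begin{equation}\label{eq:kkt}
\Delta y=b,\qquad \bar M^\top y=(s\beta+\|a\|)\xi,\qquad a=\|a\|\xi,\qquad\|\xi\|\leq1 .
\end{equation}
We may assume $\|\xi\|=1$. Indeed, if $\|\xi\|<1$ then $a=0$. Take a unit vector $\xi_0$ with $\bar M^\top\bar M\xi_0=\xi_0$, so that $\Delta\bar M\xi_0=0$. Replacing $(y,\xi)$ by $(y+ts\beta\bar M\xi_0,\ \xi+t\xi_0)$ preserves the equations in~\eqref{eq:kkt}, and a suitable $t$ gives a unit vector. Now~\eqref{eq:kkt} implies
\[
y=\bar M\bar M^\top y+\Delta^2y=M(\beta\xi)+c,\qquad
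\|y\|^2=\|\bar M^\top y\|^2+\|\Delta y\|^2=(s\beta+\|a\|)^2+\|b\|^2 .
\]
Thus $e=\beta\xi$ attains the right side of~\eqref{eq:min}.

(ii) Fix $\beta=1$ and $\beta^+=t$. The admissible offsets form the compact set $\{c:\eta^\top c\leq h(\eta)\ \forall\eta\}$, where $h(\eta)=t\|\eta\|-\|M^\top\eta\|$. For large $t$ the Hessian of $h$ is positive semidefinite for $\eta\neq0$, so $h$ is the support function of this set.

Suppose the set has a description of the stated kind. Given $\eta$, take a feasible point maximizing $\eta^\top c$. Turn the linear inequalities that are active there into equations, discard the others, and homogenize with a new variable $\lambda$. This produces one of finitely many convex sets $E$, each defined by one homogeneous cone constraint and linear equations. The function $h(\eta)\lambda-\eta^\top c$ vanishes at the maximizer, where $\lambda=1$. It is nonnegative on $E$ near that point, and hence on all of $E$. Therefore $(\eta,h(\eta))$ is a boundary point of $E'=\{(\eta,h):h\lambda\geq\eta^\top c\text{ on }E\}$.

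The set $E$ is linearly isomorphic to the product of a subspace and a (possibly trivial) Lorentz cone. By self-duality, $E'$ is also defined by one cone constraint and linear equations, so its boundary lies in the zero set of a nonzero polynomial of degree at most two. One of these finitely many polynomials vanishes at $(\eta,h(\eta))$ for an open set of $\eta$. Thus $h$ has degree at most two over the field $\R(\eta)$. But $\eta^\top\eta$ and $\eta^\top MM^\top\eta$ are irreducible and not proportional, so $h$ has degree four.
\end{proof}

\begin{remark}
Both~\eqref{eq:old} and~\eqref{eq:min} combine a sum with a root of a sum of squares, but in opposite orders. Theorem~\ref{thm:two} expresses~\eqref{eq:member} with at most $2\nu_1\nu_\theta\nu_w$ cones per stage. It also covers shapes and gains that vary along the horizon, provided they are fixed before the SOCP is solved. With a rectangular $M$ it gives the exact maximum of a convex quadratic stage cost of the form $\|x\|_Q^2+\|u\|_R^2$ over a cross section.
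\end{remark}

The vertices of $\mathcal{D}_k$ can be removed from the SOCP by superposition. Define
\[
\gamma_0=0,\qquad \gamma_{k+1}=\max_{j\in\mathbb{N}_{\nu_1},\,d\in\mathcal{D}_k}\psi_k^{(j)}(\gamma_k,d).
\]
These numbers do not depend on the decision variables. We impose, with $\alpha_0\geq0$,
\begin{equation}\label{eq:split}
\beta_k=\alpha_k+\gamma_k,\qquad \alpha_{k+1}\geq\psi_k^{(j)}(\alpha_k,c_k^{(j)})\quad\forall j\in\mathbb{N}_{\nu_1}.
\end{equation}

\begin{theorem}\label{thm:split}
Condition~\eqref{eq:split} implies~\eqref{eq:member} and can be imposed with $2\nu_1$ cones per stage. For given $z_k$, $v_k$ and $\beta_0$, let $\beta^\star_k$ and $\hat\beta_k$ be the smallest sequences satisfying~\eqref{eq:member} and~\eqref{eq:split} respectively. If $0\in\mathcal{D}_k$ for all $k$, then $\beta_k^\star\leq\hat\beta_k\leq3\beta^\star_k$ for all $k$. If $\mathcal{D}_k=-\mathcal{D}_k$ for all $k$, then $\hat\beta_k\leq2\beta_k^\star$.
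\end{theorem}

\begin{proof}
The function $\psi_M$ is sublinear in $(\beta,c)$, nondecreasing in $\beta$ and even in $c$. Sublinearity gives~\eqref{eq:member}, and Theorem~\ref{thm:two} gives the count. Since~\eqref{eq:member} extends to $d=0$, the smallest $\alpha_k$ satisfies $\alpha_k\leq\beta_k^\star$ by induction. Dropping the indices of $\psi_k^{(j)}$ and $c_k^{(j)}$, we have
\[
\psi(2\beta_k^\star,d)\leq\psi(\beta_k^\star,c+d)+\psi(\beta_k^\star,c)\leq2\beta^\star_{k+1},
\]
so $\gamma_k\leq2\beta_k^\star$ by induction. In the symmetric case $2\psi(\beta_k^\star,d)\leq\psi(\beta_k^\star,c+d)+\psi(\beta_k^\star,c-d)\leq2\beta_{k+1}^\star$, so $\gamma_k\leq\beta_k^\star$.
\end{proof}

\begin{remark}
Condition~\eqref{eq:old} has no such bound. Let $M_k^{(j)}=\diag(p,0)$ with $0<p<1$, $c_k^{(j)}=0$, $\mathcal{W}=\{0\}$ and $\mathcal{W}_k^0=\mathrm{co}\{\pm\mathbf{e}_2\}$. Then $\beta^\star_k\to(1-p^2)^{-1/2}$, while~\eqref{eq:old} forces $\liminf_k\beta_k\geq(1-p)^{-1}$. The ratio is unbounded as $p\to1$.
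\end{remark}

Table~\ref{tab:count} evaluates the counts for the model class of~\cite{Bue25}. Each instance of~\eqref{eq:two} adds $2n+1$ variables, and we make no claim about solution times.

\begin{table}[ht]
\caption{Vertex cones per stage for $\nu_1=(n_\theta+1)^2$, $\nu_\theta=n_\theta+1$, $\nu_w=4$ and $0\in\mathcal{D}_k$}\label{tab:count}
\centering
\begin{tabular}{l|rrrr|l}
Number of parameters $n_\theta$ & 2 & 4 & 8 & 12 & Bound on $\beta_k/\beta_k^\star$\\ \hline
Condition~\eqref{eq:old} & 27 & 125 & 729 & 2197 & none in general\\
Condition~\eqref{eq:member} & 216 & 1000 & 5832 & 17576 & 1\\
Condition~\eqref{eq:split} & 18 & 50 & 162 & 338 & 3
\end{tabular}
\end{table}

\section{Online feedback gains}
Suppose that a term $K_ke_k$ is added to $m\geq1$ of the inputs, with $K_k$ optimized online. The membership condition is then convex in $Y=\beta_kK_k$. Let $A=M_k^{(j)}$ and let $B$ contain the corresponding $m$ columns of $B_k+D_k^{(j)}$. The condition at one vertex is membership of
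\[
\T=\bigl\{(\beta,\beta^+,c,Y):\ \beta\geq0,\ \|(\beta A+BY)\xi+c\|\leq\beta^+\ \ \forall\,\|\xi\|\leq1\bigr\}.
\]
We retain $Y$ as a variable because it also appears in the input constraints, in the cost and at the other vertices. From now on we assume
\begin{equation}\label{eq:rank}
1\leq m=\rank B<\rank[A\ B].
\end{equation}
This holds for every controllable pair with $m<n$ independent inputs.

\begin{definition}\label{def:acc}
A set $\C\subseteq\T$ is \emph{$\epsilon$-accurate} if $(\beta,(1+\epsilon)\beta^+,c,Y)\in\C$ whenever $(\beta,\beta^+,c,Y)\in\T$. We denote by $N_\epsilon$ the least number of cones in an SOC description of an $\epsilon$-accurate set.
\end{definition}

We rotate the target space so that the range of $B$ is spanned by $\mathbf{e}_1,\ldots,\mathbf{e}_m$, take a singular value decomposition of the last $n-m$ rows of $A$, and rescale $\beta$. This replaces $\beta A+BY$ by
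\begin{equation}\label{eq:normal}
M=\begin{bmatrix}G\\ \beta\Sigma\end{bmatrix},\qquad
\Sigma=\begin{bmatrix}0&\diag(s_{m+1},\ldots,s_n)\end{bmatrix},\qquad 1=s_{m+1}\geq\cdots\geq s_n\geq0,
\end{equation}
where the free variable $G\in\R^{m\times n}$ takes the place of $Y$. The change of variables is linear and invertible, and it leaves $\beta^+$ unchanged. We use two standard facts.

\begin{lemma}\label{lem:lmi}
A point with $\beta\geq0$ belongs to $\T$ if and only if, for some scalar $\mu$,
\[
L(\beta,\beta^+,\mu):=\begin{bmatrix}\beta^+-\mu&0&c^\top\\0&\mu I&M^\top\\c&M&\beta^+I\end{bmatrix}\succeq0 .
\]
\end{lemma}

\begin{proof}
For $\beta^+>0$, the S-lemma shows that membership is equivalent to the existence of $\mu\geq0$ with $\beta^+-\|M\xi+c\|^2/\beta^+\geq\mu(1-\|\xi\|^2)$ for all $\xi$. A Schur complement gives the LMI. For $\beta^+=0$, both conditions mean $M=0$ and $c=0$.
\end{proof}

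\begin{lemma}[cf.~\cite{Gou13}]\label{lem:factor}
Let $\C\neq\emptyset$ be described by $N$ cones, or by $N$ LMIs of order at most $r$. Then, for all $\zeta\in\C$ and all linear functions $\ell$ that are nonnegative on $\C$,
\[
\ell(\zeta)=\sum_{i=0}^N\langle X_i(\zeta),Z_i(\ell)\rangle ,
\]
where $X_i,Z_i$ are Borel maps into a Lorentz cone in the first case, and into the positive semidefinite matrices of order $r$ in the second.
\end{lemma}

\begin{proof}
Restrict the variables to the affine hull of the feasible set, and replace each constraint cone by its smallest face containing all feasible values. Each face is self-dual in its span, and the system is now strictly feasible. Conic duality for the minimization of $\ell$ gives multipliers $Z_1,\ldots,Z_N$ and an optimal value $Z_0\geq0$. Take $X_0=1$, and let $X_i(\zeta)$ be the value of the $i$th constraint function at a feasible point above $\zeta$, padding matrices with zeros. All choices can be made semialgebraic, and hence Borel.
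\end{proof}

\begin{theorem}\label{thm:order}
Under~\eqref{eq:rank}, $\T$ is described by $\beta\geq0$ and $2n-m$ LMIs of order at most $m+2$. However, there is no $N$ such that $N$ LMIs of order at most $m+1$ describe an $\epsilon$-accurate set for every $\epsilon>0$. In particular, $m+2$ is the smallest LMI order that can describe $\T$, and $\T$ has no SOC description.
\end{theorem}

\begin{proof}
The description is a chordal decomposition~\cite{Agl88}. Label the rows of $L$ as $0;\ 1,\ldots,n;\ 1',\ldots,n'$, and let $\mathcal{H}=\{0,1',\ldots,m'\}$. Apply Cholesky elimination to $L\succeq0$. By~\eqref{eq:normal}, eliminating $i'$ for $i>m$ removes a positive semidefinite term supported on $\{0,i,i'\}$. Eliminating $i=1,\ldots,n$ then removes terms supported on $\mathcal{H}\cup\{i\}$, and the remainder is supported on $\mathcal{H}$. Thus $L\succeq0$ if and only if $L$ is a sum of positive semidefinite matrices supported on these $2n-m$ sets.

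Suppose that $N$ as in the statement exists. Choose a large finite set $\mathcal{U}$ of unit vectors in $\R^{m+1}$, no $m+2$ of which lie on an affine hyperplane. We identify $\R^{m+1}$ with the first $m+1$ coordinates of $\R^n$. For $\xi\in\mathcal{U}$, the linear function $\ell_\xi=\beta^+-\xi^\top(M\xi+c)$ is nonnegative on $\T$.

For each $T\subset\mathcal{U}$ with $|T|=m+1$, choose an affine function $a^\top\xi+b$ on $\R^{m+1}$ whose zero set in $\mathcal{U}$ is $T$. Let $U$ be the upper triangular matrix with $\xi^\top U\xi=(a^\top\xi)^2$. For small $\rho>0$, set
\[
\beta=1-\rho a_{m+1}^2,\qquad M=\diag(I-\rho U,\ \beta s_{m+2},\ldots,\beta s_n),\qquad c=-2\rho ba .
\]
This $M$ has the form~\eqref{eq:normal}. For all $\xi$ in the unit ball of $\R^n$,
\[
\|M\xi+c\|^2\leq1-2\rho\bigl((a^\top\xi)^2+2ba^\top\xi\bigr)+O(\rho^2)\leq1+2\rho b^2+O(\rho^2).
\]
A $\rho^2$-accurate set therefore contains this point with $\beta^+=1+\rho b^2+O(\rho^2)$. At that point $\ell_\xi/\rho\to(a^\top\xi+b)^2$ as $\rho\to0$.

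We apply Lemma~\ref{lem:factor}, divide by $\rho$ and pass to the limit. To justify this, use a congruence to make each $\sum_\xi Z_i(\ell_\xi)$ an orthogonal projector, and compress $X_i$ to its range. The traces of all factors are then bounded, so a subsequence converges. We obtain positive semidefinite matrices of order $m+1$ with
\begin{equation}\label{eq:zero}
\sum_{i=0}^N\langle X_i(T),Z_i(\xi)\rangle=0\iff\xi\in T .
\end{equation}

We finish with the argument of Averkov~\cite{Ave19}. For $T'\subseteq\mathcal{U}$, let $E_i(T')$ be the sum of the ranges of $Z_i(\xi)$ over $\xi\in T'$. If $\mathcal{U}$ is large enough in terms of $N$ and $m$, Ramsey's theorem gives a set $T\cup\{\xi\}$ of $m+2$ points on whose proper subsets each $\dim E_i(T')$ depends only on $|T'|$. Fix $i$. If this dimension increases strictly for $|T'|=0,\ldots,m+1$, then $E_i(T)=\R^{m+1}$. Otherwise $E_i(T'\cup\{\xi\})=E_i(T')$ for some $T'\subset T$. In both cases the range of $Z_i(\xi)$ lies in $E_i(T)$, which $X_i(T)$ annihilates by~\eqref{eq:zero}. Hence the sum in~\eqref{eq:zero} vanishes although $\xi\notin T$, a contradiction.

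The last claim follows because every Lorentz cone is described by LMIs of order two.
\end{proof}

\section{Approximate conditions for online gains}
This section bounds $N_\epsilon$. We first prove three lemmas about incidences of points and lines, whose symbols are unrelated to those of the control problem. They combine the classical smoothing property of the Radon transform with the direct sum technique of~\cite{Bar13}. Entropy methods were applied to extended formulations in~\cite{Bra13}.

For $k\geq1$, consider $P=(x,a)\in[0,1]^{2k}$ and $Q=(y,b)\in[0,1]^k\times[-2,1]^k$. Write $P_j=(x_j,a_j)$, $Q_j=(y_j,b_j)$ and
\[
t(P,Q)=\sum_{j=1}^k(x_jy_j-a_j-b_j).
\]
For $s\in[0,1]^k$, let $\Lambda_sF$ be the integral of $F(P,Q)$ over $(x,y,a)\in[0,1]^{3k}$ with $b_j=x_jy_j-a_j-s_j$. Let $\iint F$ be its Lebesgue integral over all $(P,Q)$. A \emph{product} is a function $f(P)g(Q)$ with $f,g$ bounded, Borel and nonnegative. Whenever $(x,y,a)$ is random, we put $b_j=x_jy_j-a_j$. Throughout, $0<\delta\leq1/16$.

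\begin{lemma}\label{lem:one}
Let $k=1$, let $fg$ be a product with $\Lambda_0(fg)=1$, and let $\vartheta=\Lambda_\delta(fg)$. If $(x,y,a)$ has density $fg$, then
\[
-H(y|P)-H(x|Q)\geq(1-\vartheta)\log\frac1{16\delta}-4 .
\]
\end{lemma}

\begin{proof}
Let $\phi(P),\chi(Q)$ be complex square integrable functions, extended by zero. With Fourier transforms taken in the second argument,
\[
\Lambda_s(\phi\chi)=\int\!\!\int\!\!\int\hat\phi(x,\omega)\hat\chi(y,\omega)e^{2\pi\mathrm{i}\omega(xy-s)}\,dx\,dy\,d\omega .
\]
The kernel $e^{2\pi\mathrm{i}\omega xy}$ has norm $|\omega|^{-1/2}$ on $L^2(\R)$, and $|1-e^{-2\pi\mathrm{i}\omega\delta}|\leq4|\omega\delta|^{1/2}$. The Cauchy--Schwarz inequality and Plancherel's theorem give
\begin{equation}\label{eq:smooth}
|\Lambda_0(\phi\chi)-\Lambda_\delta(\phi\chi)|\leq4\sqrt\delta\,\|\phi\|_2\|\chi\|_2 .
\end{equation}

Now let $\phi,\chi$ be the square roots of the densities of $P$ and $Q$, chosen to vanish where $f$ and $g$ respectively vanish. Put $W=fg/(\phi\chi)$ where $\phi\chi>0$. The quantity to be bounded is $2\E\log W$. For $\tau>0$ define
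\[
F_\tau=\phi\chi\min\{W,\tau^2/W\}=\tau\int\phi\chi\,(W/\tau)^{\mathrm{i}\omega}\frac{d\omega}{\pi(1+\omega^2)},
\]
with $F_\tau=0$ where $\phi\chi=0$. For each $\omega$, the function $\phi\chi(W/\tau)^{\mathrm{i}\omega}$ is a function of $P$ times a function of $Q$, both of unit $L^2$ norm. Since $F_\tau\leq fg$, with equality where $W\leq\tau$, it follows from~\eqref{eq:smooth} that
\[
\Pr(W\leq\tau)\leq\Lambda_0F_\tau\leq\vartheta+4\tau\sqrt\delta .
\]
Also $\Pr(W\leq\tau)\leq\tau\Lambda_0(\phi\chi)\leq\tau$ by the Cauchy--Schwarz inequality. Let $\tau_0=1/(4\sqrt\delta)\geq1$. Using the second bound for $\tau\leq1$ and the first for $\tau>1$, we obtain
\[
\E\log W\geq\log\tau_0-\int_0^{\tau_0}\Pr(W\leq\tau)\frac{d\tau}{\tau}\geq(1-\vartheta)\log\tau_0-2 .\qedhere
\]
\end{proof}

For general $k$, define
\[
\Xi(F)=\Lambda_0(F^2)+\log(1/\delta)\sum_{j=1}^k\Lambda_{\delta\mathbf{e}_j}F+\delta^2\iint F .
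\]

\begin{lemma}\label{lem:sum}
If $F=\sum_{i=1}^rf_ig_i$ is a sum of $r$ products with $\Lambda_0F=1$ and $\Xi(F)\leq K$, then $r\geq c\,\delta^{-\max\{k/2,\,k-2\}}$, where $c>0$ depends only on $k$ and $K$.
\end{lemma}

\begin{proof}
Let a random index $R$ and $X=(x,y,a)$ have joint density $f_ig_i$. Both $(P,y)$ and $(Q,x)$ are volume preserving reparametrizations of $X$, so
\[
\mathcal{I}:=-H(y|P,R)-H(x|Q,R)=H(P|R)+H(Q|R)-2H(X|R).
\]

The variable $\Pi_j=(P_{<j},Q_{>j})$ is determined by $(P,y_{>j})$ and also by $(Q,x_{<j})$. Since conditioning reduces entropy, the chain rule gives
\[
\mathcal{I}\geq\sum_{j=1}^k\bigl(-H(y_j|P_j,\Pi_j,R)-H(x_j|Q_j,\Pi_j,R)\bigr).
\]
Under the uniform distribution of $X$, the variables $(x_j,y_j,a_j)$, $P_{>j}$ and $Q_{<j}$ are independent given $\Pi_j$. Fix $R=i$ and $\Pi_j$. Let $\bar f(P_j)$ and $\bar g(Q_j)$ be the conditional averages, under that distribution, of $f_i$ over $P_{>j}$ and of $g_i$ over $Q_{<j}$.

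The actual conditional density of $(x_j,y_j,a_j)$ is then $\bar f\bar g/\Lambda_0(\bar f\bar g)$, and $\Lambda_0(\bar f\bar g)$ is the density of $(R,\Pi_j)$ relative to counting measure and the law of $\Pi_j$ for uniform $X$. Hence $\vartheta=\Lambda_\delta(\bar f\bar g)/\Lambda_0(\bar f\bar g)$ has mean at most $\Lambda_{\delta\mathbf{e}_j}F\leq K/\log(1/\delta)$. Lemma~\ref{lem:one} gives
\begin{equation}\label{eq:info}
\mathcal{I}\geq k\log(1/\delta)-O(1).
\end{equation}

By Jensen's inequality, $H(X|R)\geq H(X)-\log r\geq-\log(Kr)$. Since $P$ and $Q$ have bounded ranges, it follows that $\mathcal{I}\leq2\log r+O(1)$.

For a second bound, let $p_i=\Lambda_0(f_ig_i)$. Given $R=i$, Gibbs' inequality gives $H(P)\leq\log\int f_i-\E\log f_i$ and $H(Q)\leq\log\int g_i-\E\log g_i$, while $H(X)=\log p_i-\E\log(f_ig_i)$. Therefore
\[
H(P|R)+H(Q|R)-H(X|R)\leq\sum_{p_i>0}p_i\log\frac{\int f_i\int g_i}{p_i}\leq\log\iint F\leq\log(K\delta^{-2}),
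\]
and so $\mathcal{I}\leq\log r+2\log(1/\delta)+O(1)$. Comparing both bounds with~\eqref{eq:info} proves the claim.
\end{proof}

The next step passes to Lorentz cones with a loss that does not depend on their dimensions. It combines a random projection with a rescaling in the spirit of~\cite{Bri15} and the folding construction of~\cite{Ben01}.

\begin{lemma}\label{lem:cones}
Let $S(P,Q)=\sum_{i=1}^N\langle X_i(P),Z_i(Q)\rangle$, where $X_i,Z_i$ are Borel maps into a Lorentz cone of any dimension. Suppose that, for all $P,Q$,
\begin{equation}\label{eq:kernel}
\bigl|S(P,Q)-(1-t(P,Q)/\delta)^2\bigr|\leq1/\log(1/\delta).
\end{equation}
Then $N\geq\delta^{-\max\{k/2,\,k-2\}+o(1)}$ as $\delta\to0$ with $k$ fixed.
\end{lemma}

\begin{proof}
Let $\Gamma=\sup S=O(\delta^{-2})$. We first write each term as
\begin{equation}\label{eq:term}
\langle X(P),Z(Q)\rangle=\Gamma f(P)g(Q)\bigl(1-u(P)^\top v(Q)\bigr),
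\end{equation}
with $f,g\in[0,1]$ and unit vectors $u,v$. If all values of $X$, or all values of $Z$, lie on one ray, the term is a product and we take $u\perp v$ constant. Otherwise both convex hulls meet the interior of the cone, so both are bounded. Maximize $X_0^2-\|X'\|^2$ over the closed convex hull of the values of $X=(X_0,X')$. Move the maximizer to $(1,0)$ by a scaled Lorentz transformation, and apply the inverse adjoint to $Z$. Optimality gives $X_0(P)\leq1$, and pairing with the maximizer gives $Z_0(Q)\leq\Gamma$. This yields~\eqref{eq:term} with $\|u\|,\|v\|\leq1$, and two extra coordinates make $u,v$ unit vectors.

Let $\gamma$ be a standard Gaussian vector, $d=1-u^\top v\in[0,2]$ and $\chi=1-\cos(\gamma^\top u-\gamma^\top v)$. Then
\[
d/3\leq\E\chi=1-e^{-d}\leq d,\qquad \E\chi^2\leq3d^2 .
\]
Reduce $\gamma^\top u$ and $\gamma^\top v$ modulo $2\pi$ to $\varphi_0,\varphi'_0\in[-\pi,\pi)$. Set $\varphi_{l+1}=|\varphi_l|-\pi2^{-l-1}$, and likewise for $\varphi'$. Then $|\varphi_l|,|\varphi_l'|\leq\pi2^{-l}$ and
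\[
\cos(\varphi_{l+1}-\varphi'_{l+1})-\cos(\varphi_l-\varphi'_l)=2(\sin\varphi_l)_+(\sin\varphi'_l)_-+2(\sin\varphi_l)_-(\sin\varphi'_l)_+ ,
\]
where $(\cdot)_\pm\geq0$ are the positive and negative parts. Summing over $l<J$ gives a sum $\chi_J$ of $2J$ products with $0\leq\chi-\chi_J\leq20\cdot4^{-J}$.

Replace $1-u^\top v$ by $\chi_J$ in every term, with $J=O(\log(N/\delta))$ chosen so that $20N\Gamma4^{-J}\leq1/20$. The result is a random sum $F$ of $2NJ$ products. Pointwise, using Minkowski's inequality for the second moment,
\[
S/3-1/20\leq\E F\leq S,\qquad \E F^2\leq3S^2 .
\]
For small $\delta$, \eqref{eq:kernel} therefore gives $\E\Lambda_0F\geq1/5$ and $\E\,\Xi(F)\leq K_0$, where $K_0$ depends only on $k$. Some realization satisfies $\Lambda_0F-\Xi(F)/(10K_0)\geq1/10$, and for it $\Xi(F/\Lambda_0F)\leq100K_0$. Lemma~\ref{lem:sum} gives $2NJ\geq c\,\delta^{-\max\{k/2,k-2\}}$, and the claim follows.
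\end{proof}

\begin{theorem}\label{thm:count}
Under~\eqref{eq:rank}, as $\epsilon\to0$,
\[
\epsilon^{-\max\{1/8,\,(m-4)/2\}+o(1)}\leq N_\epsilon\leq C_m\,\epsilon^{-(m+4)/2},
\]
where $C_m$ depends only on $m$, and not on $n$, $A$ or $B$.
\end{theorem}

\begin{proof}
(i) \emph{Upper bound.} Let $\kappa=1/\lceil18/\epsilon\rceil\leq1/2$, and let $\mathcal{N}$ be a $\sqrt\kappa$-net of the unit sphere of $\R^{m+1}$ with $O(\kappa^{-m/2})$ points. For $\bar\beta,\bar\mu\in\{0,\kappa,\ldots,1\}$, put $\tilde L=L(\bar\beta,1,\bar\mu)+2\kappa I$. The principal block of $\tilde L$ complementary to the index set $\mathcal{H}$ does not depend on $(c,G)$. For each pair that makes this block positive definite, let $\Omega(c,G)$ be its Schur complement. Let $\mathcal{R}$ be the set of $(\beta,c,G)$ satisfying
\[
\beta\geq0,\qquad|\beta-\bar\beta|\leq\kappa,\qquad\|c\|\leq1,\qquad x^\top\Omega(c,G)x\geq0\quad\forall x\in\mathcal{N}.
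\]
Each of the last constraints is convex quadratic, so $\mathcal{R}$ is described by $O(\kappa^{-m/2})$ cones.

If $(\beta,1,c,G)\in\T$, then $\|c\|\leq1$, and $\beta$ and the multiplier $\mu$ of Lemma~\ref{lem:lmi} lie in $[0,1]$. The nearest grid pair gives $\tilde L\succeq\kappa I$, so $(\beta,c,G)$ lies in one of the sets $\mathcal{R}$.

Conversely, on $\mathcal{R}$ we have $\Omega\preceq3I$. If $\Omega$ has an eigenvalue $-\lambda<0$, the net point nearest to its eigenvector gives $0\leq-\lambda(1-\kappa)+3\kappa$. Hence $\Omega\succeq-6\kappa I$, and so $L(\beta,1,\bar\mu)+9\kappa I\succeq0$. This implies $L(\beta,1+18\kappa,\bar\mu+9\kappa)\succeq0$, and therefore $(\beta,1+\epsilon,c,G)\in\T$. In particular, $\mathcal{R}$ is compact.

Homogenize the constraints of each nonempty $\mathcal{R}$ with the weight $\beta^+/(1+\epsilon)\geq0$, and take the Minkowski sum of the resulting $O(\kappa^{-2})$ sets. Since $\T$ is a convex cone, this sum is $\epsilon$-accurate.

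(ii) \emph{The exponent $1/8$.} We use ellipsoids that nearly have fourth order contact with a sphere. Let $\rho=\epsilon^{1/4}$, and write $*$ for the index $m+1$. For $p\in[1/3,2/3]$ and $|q|\leq\rho$, set $\beta=p$ and
\[
M=\diag(p^2,0_{m-1},p,ps_{m+2},\ldots,ps_n)-pq\,\mathbf{e}_1\mathbf{e}_*^\top,\qquad c=(1-p^2)\mathbf{e}_1+q\,\mathbf{e}_* .
\]
This $M$ has the form~\eqref{eq:normal}. For unit vectors $\xi,\eta$, put $u=1-\xi_1$ and $v=1-\eta_1$. Using $2=\|\eta\|^2+p^2\|\xi\|^2+1-p^2$, we find
\begin{align}
2+q^2-2\eta^\top(M\xi+c)={}&(\eta_*-p\xi_*-q)^2+\bigl[p^2(u-v)^2+(1-p^2)v^2-2pq\xi_*v\bigr]\nonumber\\
&+\sum_{i\neq1,*}(\eta_i^2+p^2\xi_i^2-2M_{ii}\eta_i\xi_i).\label{eq:contact}
\end{align}
The last sum is nonnegative because $0\leq M_{ii}\leq p$. Let $r=(u^2+v^2)^{1/2}$. Since $\xi_*^2\leq2u$, the bracket is at least $r^2/15-2\rho r^{3/2}\geq-C\rho^4$ for an absolute constant $C$. Every $\epsilon$-accurate set $\C$ therefore contains this point with $\beta^+=(1+\epsilon)(1+q^2/2+C\epsilon)$.

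Take $k=1$ and $\delta=\rho\log(1/\rho)$. Associate with $P=(x,a)$ the point with $p=(1+x)/3$ and $q=-\rho a$. Associate with $Q=(y,b)$ the unit vectors in the span of $\mathbf{e}_1,\mathbf{e}_*$ given by
\[
\xi_*=3\rho y,\qquad \eta_*=\rho(y+b+\delta),\qquad \xi_1,\eta_1>0 ,
\]
and the function $\ell=2(\beta^+-\eta^\top(M\xi+c))$, which is nonnegative on $\T$. Then $\eta_*-p\xi_*-q=\rho(\delta-t(P,Q))$ and $u,v=O(\rho^2)$. By~\eqref{eq:contact},
\[
\ell/(\rho\delta)^2=(1-t(P,Q)/\delta)^2+O(\rho^2/\delta^2),
\]
which satisfies~\eqref{eq:kernel} for small $\epsilon$. Lemmas~\ref{lem:factor} and~\ref{lem:cones} give $N_\epsilon+1\geq\delta^{-1/2+o(1)}=\epsilon^{-1/8+o(1)}$.

(iii) \emph{The exponent $(m-4)/2$.} Let $m\geq5$, $k=m-2$ and $\delta=\epsilon^{1/2}\log(1/\epsilon)$. Associate with $P$ and $Q$ the vectors
\[
p=c_0\Bigl(x,\ \sum_ja_j,\ 1\Bigr),\qquad \xi=c_0\Bigl(y,\ -1,\ -\delta-\sum_jb_j\Bigr)
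\]
in $\R^m$, where the constant $c_0>0$ makes both norms at most one. The set $\C$ contains the point with
\[
\beta=1,\qquad\beta^+=1+\epsilon,\qquad c=0,\qquad M=\diag(I_m-pp^\top,s_{m+1},\ldots,s_n).
\]
With $\xi$ padded by zeros, $\ell=\|\xi\|^2\beta^+-\xi^\top M\xi$ is nonnegative on $\T$, because $\|M\|\leq\beta^+$ there. Its value at this point is $c_0^4(\delta-t(P,Q))^2+\epsilon\|\xi\|^2$. Hence $\ell/(c_0^4\delta^2)$ satisfies~\eqref{eq:kernel} for small $\epsilon$, and $N_\epsilon+1\geq\delta^{-(k-2)+o(1)}=\epsilon^{-(m-4)/2+o(1)}$.
\end{proof}

\begin{remark}
For a linear model with free tube centres and a polytope $\mathcal{W}\ni0$, the complete membership condition is $(\beta,\beta^+,c+w,Y)\in\T$ for all $w\in\mathcal{W}$. Theorems~\ref{thm:order} and~\ref{thm:count} extend to this set, with the upper counts multiplied by $\nu_w$. Indeed, the lower bounds use the implication in Definition~\ref{def:acc} only for $\beta^+\geq1$. If $\C$ is $\epsilon$-accurate for the complete condition and $\lambda>\max_{w\in\mathcal{W}}\|w\|/\epsilon$, then $\C/\lambda\subseteq\T$ satisfies that implication with $(1+\epsilon)^2$ in place of $1+\epsilon$. The lower bounds do not exclude smaller descriptions of a particular MPC problem in which other vertices or constraints restrict the variables.
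\end{remark}

\section{Conclusion}
With a fixed gain, the membership conditions of an ellipsoidal tube can be imposed exactly in an SOCP using two cones per vertex. Optimizing the gain online changes the problem class. Under~\eqref{eq:rank}, each optimized input raises by one the LMI order needed for the vertex condition with a free offset, and an SOC approximation needs $\epsilon^{-m/2+O(1)}$ cones. The exact exponent for $\T$ remains open. It would also be useful to compare solution times in closed loop and to design terminal sets for the exact condition.

\end{document}
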